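# Barriers Beyond Constraint Reweighting: A Method of Moments for Hyperbolic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic programs include linear, second-order cone and semidefinite programs. The iteration bound of an interior-point method for them is set by the parameter of a self-concordant barrier. Every proper cone in $\mathbb R^d$ has a barrier with parameter $O(d)$, and explicit barriers that come close to this are known for polyhedra, by reweighting the constraints, and for spectrahedra. A general hyperbolicity cone has neither a finite list of linear constraints nor a matrix representation, and the parameter of its standard barrier is the degree $n$ of its polynomial. We construct an explicit barrier with parameter $O(d\log^7(nd))$ for every hyperbolicity cone that contains no line. As in the kernel method of moments, we replace reweighting by entropy regularization with respect to a continuous reference measure. The barrier can be evaluated deterministically in quasi-polynomial time, or in randomized polynomial time with polylogarithmically many rounds of queries to the polynomial. As a result, hyperbolic programs can be solved in $\tilde O(\sqrt d)$ rounds.

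## 1 Introduction

Many convex problems amount to minimizing a linear function over a section of a cone $K\subset\mathbb R^d$. Given a barrier with parameter $\nu$, path following reaches accuracy $\varepsilon$ in about $\sqrt\nu\log(1/\varepsilon)$ steps. Nesterov and Nemirovskii (1994) showed that $\nu=O(d)$ is always possible. Their universal barrier is defined by a high-dimensional volume, which left the problem of matching it with a barrier that is easy to evaluate.

Lee and Sidford (2019) solved this problem up to logarithmic factors for polyhedra, by giving each constraint a weight that depends on the current point. Song and Zhang (2026) recently solved it for spectrahedra. The next class is that of hyperbolicity cones (Güler, 1997). It cannot be reduced to the previous one, since spectrahedral representations can require exponential size (Raghavendra et al., 2019) and, according to a recent preprint, semidefinite lifts need not exist (OpenAI, 2026). The standard barrier of a hyperbolic polynomial $p$ is $-\log p$, whose parameter is the degree $n$. Degrees add when constraints are intersected, so $n$ can be far larger than $d$. When only $p$ is available, there are no individual constraints to reweight.

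A similar limitation arises in statistics, where empirical likelihood can only reweight the observed sample. The kernel method of moments (KMM) of Kremer et al. (2023) admits continuous distributions, represented by their kernel mean embeddings. It then turns the resulting semi-infinite constraint into a penalty integrated against a reference measure. We apply a similar relaxation to the semi-infinite constraint that an ellipsoid lie inside $K$. The penalty we obtain depends on $p$ only through a moment of order $O(\log(nd))$ of its eigenvalues.

**Our Contributions**

1. We define the *moment barrier* of a hyperbolicity cone and derive its dual form, in which a density with respect to a Gaussian measure takes the place of the constraint weights.
2. We prove that a multiple of it is self-concordant with parameter $O(d\log^4(nd)\log^3 d)$. The main tool is a matrix-valued representing measure for mixed eigenvalue moments.
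3. We give a linearly convergent algorithm for evaluating the barrier. Its deterministic version takes quasi-polynomial time and its randomized version takes polynomial time. We do not obtain deterministic polynomial time.
4. We deduce that hyperbolic programs can be solved in $\tilde O(\sqrt d)$ rounds of polynomially many evaluations of $p$. To our knowledge, the previous bound was $\tilde O(\min\{\sqrt n,d\})$.

Section 2 reviews barriers, hyperbolic polynomials and KMM. Section 3 defines the barrier and states its properties, and Section 4 applies it to optimization. Sections 5 and 6 discuss related work and open questions.

## 2 Background

**Self-Concordant Barriers.** A smooth function $f$ with positive definite Hessian on an open convex set is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and, for all $x$ and $h$,
$$|D^3f(x)[h,h,h]|\le 2\,D^2f(x)[h,h]^{3/2},\qquad Df(x)[h]^2\le\nu\,D^2f(x)[h,h].$$
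The orthant in $\mathbb R^d$ requires $\nu\ge d$ (Nesterov and Nemirovskii, 1994, Proposition 2.3.6).

**Constraint Reweighting.** For the cone $\{x:a_i^Tx>0,\ i\le n\}$, the barrier of Lee and Sidford (2019) is a multiple of
$$\max_{w\ge0}\ \log\det\Big(\sum_i w_i\frac{a_ia_i^T}{(a_i^Tx)^2}\Big)-\frac{q-2}{q}\sum_i w_i^{q/(q-2)},\tag{1}$$
with $q$ of order $\log n$. The second term is a power divergence on the weights.

**Hyperbolic Polynomials.** A form $p$ of degree $n$ on $\mathbb R^d$ is *hyperbolic in direction $x$* if $p(x)>0$ and, for every $y$,
$$p(x+ty)=p(x)\prod_{i=1}^n\big(1+t\lambda_i(y|x)\big)$$
with real *eigenvalues* $\lambda_i(y|x)$. The component $K$ of $\{p\ne0\}$ that contains $x$ is the *hyperbolicity cone*. It is convex, and $p$ is hyperbolic in every direction in $K$ (Gårding, 1959). Throughout we assume that $d\ge2$ and that $K$ contains no line. Then $n\ge2$, and only $y=0$ has all its eigenvalues equal to zero.

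The eigenvalue moments $\pi_k(y|x)=\sum_i\lambda_i(y|x)^k$ are forms of degree $k$ in $y$. Their symmetric multilinear forms are
$$\mu_k^x=\frac{(-1)^{k-1}}{(k-1)!}D^k\log p(x),\qquad \pi_k(y|x)=\mu^x_k[y^k],\tag{2}$$
where $y^k$ stands for $k$ copies of the argument $y$.

**Kernel Method of Moments.** Kremer et al. (2023) project an empirical distribution onto a moment model in maximum mean discrepancy. The dual problem has a semi-infinite constraint of the form $c(u)\le0$ for all $u$. Adding a $\varphi$-divergence to a reference measure $\omega$ in the primal problem replaces this constraint, up to scaling, by the penalty $\int\varphi^*(c(u))\,\omega(\mathrm du)$. Here $\varphi^*$ is the convex conjugate of $\varphi$. The measure $\omega$ may be continuous, and the integral can be estimated by sampling from it.

## 3 The Moment Barrier

We start from an exact but nonsmooth potential, regularize it, and then turn to self-concordance and computation. Proofs are in Appendix A. From now on,
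$$\ell=1+\log d,\qquad q=\text{the least even integer}\ \ge 4+4\log(nd).$$
Thus $q\ge10$, $q\ge4\ell$ and $(nd)^{1/q}\le e^{1/4}$.

### 3.1 Our Method

The largest ellipsoid in $\overline K$ centered at $x$ solves
$$\min_{B\succ0}\ -\log\det B\quad\text{s.t.}\quad |\lambda_i(Bu|x)|\le1\quad\text{for all } i \text{ and all } |u|\le1.\tag{3}$$
The optimal value depends only on $K$, but it is not smooth in $x$. For a polyhedron, one can eliminate $u$ and smooth the finitely many remaining multipliers, which leads to (1). For a general $p$ we keep the constraint semi-infinite and regularize it in that form.

### 3.2 Entropy Regularization

Let $\omega$ be the standard Gaussian measure on $\mathbb R^d$, let $g\sim\omega$, and take $\varphi^*(t)=t^q/q$. Put
$$\Phi_x(y)=\sum_i\varphi^*(\lambda_i(y|x))=\frac1q\,\pi_q(y|x).$$

**Definition 3.1 (Moment Barrier).** For $x\in K$,
$$F(x)=\min_{B\succ0}\ \Big\{-\log\det B+\int\Phi_x(Bg)\,\omega(\mathrm dg)\Big\}.\tag{4}$$

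The function $\Phi_x$ lies in the reproducing kernel Hilbert space of the kernel $(y^Ty')^q$. The integral is its inner product with the mean embedding of $N(0,B^2)$. By (2), $F(x)$ depends only on the $q$-th derivative of $\log p$ at $x$.

**Theorem 3.2 (Duality).** *Problem (4) is convex. Its minimizer is unique and depends smoothly on $x$. Moreover,*
$$F(x)=\max_\xi\ \Big\{d+\log\det\int\xi(g)g^T\,\omega(\mathrm dg)-\int\Phi_x^*(\xi(g))\,\omega(\mathrm dg)\Big\},$$
*where $\xi\in L^{q/(q-1)}(\omega;\mathbb R^d)$ ranges over the fields for which the matrix integral is symmetric positive definite.*

The last term is a power divergence of the vector measure $\xi\omega$ from $\omega$. It plays the role of the second term in (1).

### 3.3 Representing Measures

The penalty $\Phi_x(y)$ is not jointly convex in $(x,y)$, so even the convexity of $F$ needs an argument. Its second derivative involves four vectors: $x$, $y$ and their two increments. The Helton–Vinnikov theorem gives a determinantal representation on the span of only three vectors. The following result closes this gap.

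**Proposition 3.3.** *Let $x\in K$ and $y\in\mathbb R^d$. There is a measure $\mathsf M$ on $[\min_i\lambda_i(y|x),\max_i\lambda_i(y|x)]$, with values in the positive semidefinite $d\times d$ matrices, such that*
$$\mu^x_{k+2}[y^k,v,w]=\int\lambda^k\;v^T\mathsf M(\mathrm d\lambda)\,w\qquad\text{for all }k\ge0\text{ and }v,w\in\mathbb R^d.$$

*Remark 3.4.* For a product of linear forms, $\mathsf M$ is a reweighting of the eigenvalues. In general it is not. For $p=x_1^2-x_2^2-x_3^2$, $x=(1,0,0)$ and $y=(0,1,0)$, the eigenvalues are $\pm1$, while $\mathsf M_{33}$ is Lebesgue measure on $[-1,1]$.

### 3.4 Self-Concordance

**Theorem 3.5 (Nearly Universal Barrier).** *There is an absolute constant $c_0$ such that, with $\kappa=c_0q^4\ell^3$, the function $\kappa F$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter*
$$\nu=\kappa d=O\big(d\log^4(nd)\log^3d\big).$$

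*Remark 3.6.* The orthant is a hyperbolicity cone, so the bound is optimal in the worst case up to logarithmic factors. For a product of linear forms, the integral in (4) is a constant times $\sum_i|Ba_i|^q/(a_i^Tx)^q$. Dualizing it shows that $2F$ equals (1) up to an additive constant.

### 3.5 Computing the Moment Barrier

We access $p$ only through its values. A *round* is a batch of evaluations whose points are chosen before any of their values is seen. We count real arithmetic operations and allow roots, logarithms, Gaussian sampling and symmetric eigendecompositions as primitives of polynomial cost. Define
$$H_x=-\nabla^2\log p(x),\qquad W(B)=E\big[B^T\nabla^2\Phi_x(Bg)B\big],\qquad \chi(w)=w-1-\log w.$$
The optimality condition for (4) is $W(B)=I$. Algorithm 1 approaches it by rescaling one subspace at a time.

> **Algorithm 1 (Projection Scaling)**
>
> **Input:** $x\in K$ and a number of steps $T$. Set $B\leftarrow((d+q)H_x)^{-1/2}$.
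>
> **Repeat $T$ times:**
> 1. Compute an estimate $\widehat W$ of $W(B)$.
> 2. Consider the orthogonal projections $P$ onto the $k$ leading or the $k$ trailing eigenvectors of $\widehat W$, for $1\le k\le d$. Choose one that maximizes $k\chi(\bar w)$, where $\bar w=\operatorname{tr}(\widehat WP)/k$.
> 3. Set $B\leftarrow B(I-P+\bar w^{-1/q}P)$.
>
> **Output:** $B$.

An *$\varepsilon$-evaluation* of $F$ at $x$ consists of $F(x)$ to within $\varepsilon$, of $\nabla F(x)$ to within $\varepsilon$ in the norm of $\nabla^2F(x)^{-1}$, and of a matrix between $(1-\varepsilon)\nabla^2F(x)$ and $(1+\varepsilon)\nabla^2F(x)$.

**Theorem 3.7 (Computation).** *Let $x\in K$ and $\varepsilon,\beta\in(0,1/2)$. An $\varepsilon$-evaluation can be obtained*

*(a) deterministically, in one round and $(nd)^{O(\log d)}\log(1/\varepsilon)$ operations;*

*(b) with probability at least $1-\beta$, in $O(\log^2(nd)\log(nd/\varepsilon))$ rounds and $\operatorname{poly}(n,d,1/\varepsilon,1/\beta)$ operations.*

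Part (a) integrates exactly. Part (b) uses independent samples from $\omega$. Neither bound depends on the distance of $x$ from the boundary.

## 4 Complexity Results

Consider minimizing $c^Tx$ over the intersection $X$ of $K$ with an affine subspace. Any bounded, strictly feasible hyperbolic program with $d-1$ free variables can be written in this form: for the constraint that $b+Az$ lie in the cone of $p_0$, take $p(t,z)=t\,p_0(tb+Az)$ and the section $t=1$.

**Corollary 4.1.** *Suppose we are given $x_0$, $r$ and $R$ such that, within the subspace, $X$ lies between the balls of radii $r$ and $R$ around $x_0$. For $\varepsilon\in(0,1/2)$, a point $x\in X$ with $c^Tx\le\inf_{x'\in X}c^Tx'+\varepsilon R|c|$ can be found in*
$$O\Big(\sqrt d\,\log^{7/2}(nd)\,\log\frac{\nu R}{r\varepsilon}\Big)$$
*iterations. In the deterministic version, an iteration takes one round and $(nd)^{O(\log d)}$ operations. In the randomized version, which succeeds with probability at least $0.99$, an iteration takes $O(\log^3(nd))$ rounds, and the total work is polynomial in $n$, $d$ and $\log(R/(r\varepsilon))$.*

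Table 1 compares the barriers. The gain is in iterations and rounds. We claim no gain in total arithmetic.

**Table 1.** Barriers in dimension $d$. Here $n$ is the number of constraints, the matrix size or the degree.

| Barrier | Cones | Parameter |
|---|---|---|
| Universal and entropic (defined by high-dimensional integrals) | all | $O(d)$ |
| Lee and Sidford (2019) | polyhedral | $O(d\log^5n)$ |
| Hybrid volumetric (Anstreicher, 2000) | spectrahedral | $O(\sqrt{nd})$ |
| Song and Zhang (2026) | spectrahedral | $\tilde O(d)$ |
| $-\log p$ (Güler, 1997) | hyperbolic | $n$ |
| Moment barrier | hyperbolic | $O(d\log^7(nd))$ |

## 5 Related Work

Weighted barriers go back to the volumetric barrier of Vaidya (1996). The closest results to ours are those of Lee and Sidford (2019) and Song and Zhang (2026), which take linear inequalities or a linear matrix inequality as input. We do not improve on them for such inputs. The universal barrier and the entropic barrier (Bubeck and Eldan, 2019) apply to all cones and have no logarithmic loss. The known ways of approximating them run Markov chains inside convex bodies (Abernethy and Hazan, 2016), whereas (4) needs only Gaussian moments of a polynomial.

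Hyperbolic programming was developed by Güler (1997) and Renegar (2006), and convex functions of the eigenvalues were studied by Bauschke et al. (2001). Our proofs use the theorem of Helton and Vinnikov (2007), in the form given by Lewis et al. (2005), and the tracial joint spectral measures of Heinävaara (2023).

For fixed $x$, the ellipsoid in (4) is a $q$-th moment version of the $\ell$-ellipsoid of Banach space theory (Lewis, 1979; Figiel and Tomczak-Jaegermann, 1979). What we add is its dependence on the center. Algorithm 1 is related to the iterations for Lewis weights of Cohen and Peng (2015) and Fazel et al. (2022). Kremer et al. (2023) also take the step from reweighting to a continuous reference measure. They motivate it by an analogy with interior-point methods, and we use none of their theorems.

## 6 Conclusion

Regularizing the inscribed ellipsoid problem against a Gaussian reference measure gives a barrier with nearly optimal parameter for hyperbolicity cones, without any representation of the cone beyond its polynomial. Whether such a barrier can be evaluated in deterministic polynomial time remains open. One obstacle to using moments of constant order is the factor $\ell$ in inequality (7) below, which forces $q\gtrsim\log d$ in our convexity proof. We have not optimized the logarithmic factors.

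## References

- J. Abernethy and E. Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*, 2016.
- K. Anstreicher. The volumetric barrier for semidefinite programming. *Math. Oper. Res.* 25, 2000.
- H. Bauschke, O. Güler, A. Lewis and H. Sendov. Hyperbolic polynomials and convex analysis. *Canad. J. Math.* 53, 2001.
- S. Bubeck and R. Eldan. The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44, 2019.
- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- M. Fazel, Y. T. Lee, S. Padmanabhan and A. Sidford. Computing Lewis weights to high precision. *SODA*, 2022.
- T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.* 33, 1979.
- L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.* 8, 1959.
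- O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.* 22, 1997.
- O. Heinävaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.
- J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* 60, 2007.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- H. Kremer, Y. Nemmour, B. Schölkopf and J.-J. Zhu. Estimation beyond data reweighting: Kernel method of moments. arXiv:2305.10898, 2023.
- Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.
- A. Lewis, P. Parrilo and M. Ramana. The Lax conjecture is true. *Proc. Amer. Math. Soc.* 133, 2005.
- D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika* 26, 1979.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
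- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, 2026.
- P. Raghavendra, N. Ryder, N. Srivastava and B. Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. *SODA*, 2019.
- J. Renegar. Hyperbolic programs, and their derivative relaxations. *Found. Comput. Math.* 6, 2006.
- Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
- P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 1996.

## Appendix A: Proofs

### A.1 Definitions and Preliminaries

We omit $x$ from the notation when it is fixed. We write $\|y\|=\pi_q(y)^{1/q}$, and $|y|$ for the Euclidean norm. All implied constants are absolute. We use four known facts.

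**(F1)** (Helton and Vinnikov, 2007; Lewis et al., 2005.) A form of degree $n$ in $(r,s,t)$ that is hyperbolic in direction $(1,0,0)$ and equals $1$ there can be written as $\det(rI+sY+tV)$, with $Y,V$ real symmetric $n\times n$ matrices.

Applied to $p(rx+sy+tw)/p(x)$, this gives $\pi_k(sy+tw)=\operatorname{tr}(sY+tV)^k$. The triangle inequality for Schatten norms then shows that $\|\cdot\|$ is a norm, so $\Phi$ is convex.

**(F2)** (Heinävaara, 2023, Theorem 1.4, applied to $t^k$ and $|t|^k$.) For real symmetric $Y,V$ there is a positive measure $\rho$ on $\mathbb R^2$ such that, for all integers $k\ge1$ and real $s,t$,
$$\operatorname{tr}(sY+tV)^k=k(k+1)\int(sa+tb)^k\,\rho(\mathrm da,\mathrm db),$$
and the integrals converge absolutely.

**(F3)** (Hypercontractivity; Janson, 1997, Chapter 5.) A polynomial $R(g)$ of degree at most $q$ satisfies $\|R\|_{L^4}\le3^{q/2}\|R\|_{L^2}$. By Hölder's inequality, $\|R\|_{L^2}\le3^q\|R\|_{L^1}$.

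**(F4)** (Polarization.) If a symmetric $k$-linear form on a normed space is at most $1$ in absolute value on the diagonal of the unit ball, then its norm is at most $k^k/k!\le e^k$.

**Proof of Proposition 3.3.** Fix $w$ and apply (F1), with $Y$ diagonal. Its diagonal entries are the $\lambda_i=\lambda_i(y|x)$. Differentiating $\operatorname{tr}(Y+tV)^{k+2}$ twice at $t=0$ gives
$$\mu_{k+2}[y^k,w^2]=\frac1{k+1}\sum_{m=0}^k\operatorname{tr}(Y^mVY^{k-m}V)=\sum_{i,j}V_{ij}^2\int_0^1\big(u\lambda_i+(1-u)\lambda_j\big)^k\,\mathrm du.$$
These numbers are therefore the moments of a positive measure $m_w$ on the stated interval, and the interval does not depend on $w$.

With $\mathbf e_i$ the standard basis, set $\mathsf M_{ij}=(m_{\mathbf e_i+\mathbf e_j}-m_{\mathbf e_i-\mathbf e_j})/4$. By bilinearity, $v^T\mathsf Mw$ has the required moments. A finite signed measure on a compact interval is determined by its moments. Hence $w^T\mathsf Mw=m_w\ge0$ for every $w$. ∎

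**Lemma A.1.** *For all $y,w,h\in\mathbb R^d$:*

*(a) $\mu_k[y^{k-j},w^j]\ge0$ if $j$ and $k$ are even;*

*(b) $\mu_{q+1}[y^{q-1},w,h]^2\le\mu_q[y^{q-2},w^2]\;\mu_{q+2}[y^q,h^2]$;*

*(c) $\mu_q[y^{q-2},h^2]\le\mu_{q+2}[y^q,h^2]^{1-2/q}\,\pi_2(h)^{2/q}$;*

*(d) $|\mu_k[y^{k-3},w^3]|\le3\|y\|^{k-q}\big(\mu_q[y^{q-2},w^2]+\pi_q(w)\big)$ for $q\le k\le q+3$.*

*Proof.* Comparing coefficients in (F1) and (F2) gives
$$\mu_k[y^{k-j},w^j]=k(k+1)\int a^{k-j}b^j\,\mathrm d\rho,$$
which proves (a). Since $\int a^k\,\mathrm d\rho\le n\|y\|^k$ for all even $k$, we have $|a|\le\|y\|$ almost everywhere. Then (d) follows from $|a|^{q-3}|b|^3\le a^{q-2}b^2+b^q$ and $k(k+1)\le3q(q+1)$.

The measure $\mathsf M$ has a positive semidefinite density with respect to its trace. Part (b) is the Cauchy–Schwarz inequality in $L^2(\mathsf M)$ for the functions $\lambda^{q/2-1}w$ and $\lambda^{q/2}h$. Part (c) is Hölder's inequality for $m_h$, whose total mass is $\pi_2(h)$. ∎

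For a $d\times d$ matrix $B$, put $\psi(B)=E\Phi(Bg)$ and $G(x,B)=\psi(B)-\log|\det B|$.

**Lemma A.2.** *Let $B$ be invertible, let $W=W(B)$, and let $C$ be any $d\times d$ matrix.*

*(a) $\psi$ is convex, $\psi(BO)=\psi(B)$ for orthogonal $O$, and $\psi(BC)\le\|C\|_{\rm op}^q\psi(B)$.*

*(b) $W\succ0$ and $\frac{\mathrm d}{\mathrm dt}\psi(B+tBC)\big|_{t=0}=\operatorname{tr}(WC)$.*

*(c) For an orthogonal projection $P$, the function $r(a)=\psi(B(I-P+aP))$ satisfies*
$$r''(1)\le(q-1)\operatorname{tr}(WP),\qquad r(a)-r(1)\le\operatorname{tr}(WP)\,\frac{a^q-1}q\quad(a>0).$$

*Proof.* (a) Convexity and invariance are immediate. The inequality holds because every contraction is a convex combination of orthogonal matrices.

(b) The formula is Gaussian integration by parts. If $u^TWu=0$, the nonnegative polynomial $D^2\Phi(\cdot)[Bu,Bu]$ vanishes identically. Evaluating it at $Bu$ gives $\Phi(Bu)=0$, so $u=0$.

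(c) The coefficient of $a^j$ in $r$ is
$$r_j=\frac1q\binom qjE\,\mu_q\big[(B(I-P)g)^{q-j},(BPg)^j\big].$$
For odd $j$ it vanishes, because changing the sign of $Pg$ preserves the law of $g$. For even $j$ it is nonnegative by Lemma A.1(a). By (b), $\sum_j jr_j=\operatorname{tr}(WP)$. Both claims now follow, since $j-1\le q-1$ and $(a^j-1)/j\le(a^q-1)/q$ for $1\le j\le q$. ∎

### A.2 Duality Results

**Proof of Theorem 3.2.** On positive definite matrices, $G(x,\cdot)$ is convex with positive definite Hessian. Since $y^TH_xy=\pi_2(y)\le n\|y\|^2$, Jensen's inequality gives
$$q\psi(B)\ge\big(\operatorname{tr}(B^TH_xB)/n\big)^{q/2}.\tag{5}$$
As $H_x\succ0$, the function $G$ tends to infinity when $B$ becomes unbounded or singular. So there is a unique minimizer $B(x)\succ0$, and it is smooth in $x$ by the implicit function theorem.

By polar decomposition and Lemma A.2(a), $B(x)$ also minimizes $G$ over all invertible matrices. Lemma A.2(b) then gives $W(B(x))=I$.

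For an admissible $\xi$, put $N=E[\xi(g)g^T]$. Fenchel's inequality gives, for every $B\succ0$,
$$G(x,B)\ge\operatorname{tr}(BN)-\log\det B-E\Phi^*(\xi)\ge d+\log\det N-E\Phi^*(\xi).$$
For $B=B(x)$ and $\xi=\nabla\Phi(Bg)$, integration by parts gives $N=B^{-1}W(B)=B^{-1}$. Both inequalities are then equalities. ∎

### A.3 Proof of Theorem 3.5

Fix $x\in K$. Since $F$ is a minimum over all invertible matrices, a linear change of coordinates changes it by a constant. We may therefore assume $B(x)=I$. Then $E\nabla^2\Phi(g)=I$, and Lemma A.2(b) with $C=I$ gives $E\|g\|^q=d$.

For affine maps $w:\mathbb R^d\to\mathbb R^d$, define
$$Q(w)=E\,\mu_q[g^{q-2},w(g)^2],\qquad \mathcal N(w)=\max\big\{Q(w)^{1/2},\ (E\|w(g)\|^q)^{1/q}\big\}.$$
By Lemma A.1(a), $Q$ is a positive semidefinite quadratic form, so $\mathcal N$ is a norm.

**Step 1: constant maps.** Fix $h\ne0$ and put
$$\tau^2=Q(h)=\frac{|h|^2}{q-1},\qquad \sigma^2=E\,\mu_{q+2}[g^q,h^2].$$
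Conditioning on $h^Tg$ and applying Jensen's inequality gives $\|h\|^q(q-1)!!\le|h|^qd$. Since $(q-1)!!\ge(q/e)^{q/2}$ and $d^{1/q}\le e^{1/4}$, we get $\|h\|\le3|h|/\sqrt q\le3\tau$. Hence $\pi_2(h)\le9n\tau^2$.

Lemma A.1(c) and Jensen's inequality now give $\tau^2\le\sigma^{2-4/q}(9n\tau^2)^{2/q}$. Thus $\tau\le(9n)^{1/(q-2)}\sigma\le2\sigma$. In summary,
$$\|h\|<|h|,\qquad |h|^2\le4q\sigma^2,\qquad \mathcal N(h)\le6\sigma.\tag{6}$$

**Step 2: linear maps.** We claim that every symmetric $Z$ satisfies
$$Q(Zg)\le2\ell\,\|Z\|_F^2.\tag{7}$$
In Lemma A.2(c) with $B=I$ we have $r''(1)=(q-1)Q(Pg)$. Hence $Q(Pg)\le\operatorname{rank}P$ for every orthogonal projection $P$.

Suppose $Z\succeq0$ has eigenvalues $z_1\ge\dots\ge z_d$, and set $z_{d+1}=0$. Then $Z=\sum_k(z_k-z_{k+1})P_k$, where $P_k$ is a projection of rank $k$. The triangle and Cauchy–Schwarz inequalities give
$$Q(Zg)^{1/2}\le\sum_k(z_k-z_{k+1})\sqrt k=\sum_kz_k\big(\sqrt k-\sqrt{k-1}\big)\le\|Z\|_F\Big(\sum_{k\le d}\frac1k\Big)^{1/2}\le\sqrt\ell\,\|Z\|_F.$$
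Splitting a general $Z$ into its positive and negative parts proves (7).

**Step 3: the second derivative.** Let $Z=DB(x)[h]$, a symmetric matrix, and let $\gamma(t)=G(x+th,I+tZ)$. The matrix $I+tZ$ is within $O(t^2)$ of the minimizer $B(x+th)$, so $\gamma(t)-F(x+th)$ vanishes to fourth order at $t=0$. The first three derivatives of $F$ in direction $h$ are therefore those of $\gamma$.

By (2), the derivative of $\mu_k^x$ in direction $h$ is $-k\mu^x_{k+1}[\,\cdot\,,h]$. With $s^2=Q(Zg)$, we obtain
$$\gamma''(0)=\|Z\|_F^2+(q-1)s^2-2q\,E\,\mu_{q+1}[g^{q-1},Zg,h]+(q+1)\sigma^2.$$
By Lemma A.1(b) and the Cauchy–Schwarz inequality, the expectation is at most $s\sigma$. Completing the square, and then using (7) and $q\ge4\ell$,
$$\gamma''(0)\ge\|Z\|_F^2-\frac{s^2}{q+1}+(q+1)\Big(\sigma-\frac{qs}{q+1}\Big)^2\ge\frac12\|Z\|_F^2+(q+1)\Big(\sigma-\frac{qs}{q+1}\Big)^2.$$
Write $\Delta^2=\gamma''(0)=D^2F(x)[h,h]$. It follows that
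$$\|Z\|_F\le\sqrt2\,\Delta,\qquad s\le2\sqrt\ell\,\Delta,\qquad \sigma\le s+\Delta\le3\sqrt\ell\,\Delta.$$
Lemma A.2(a) gives $E\|Zg\|^q\le d\|Z\|_{\rm op}^q$. Together with (6), this yields
$$\mathcal N(Zg)\le2\sqrt\ell\,\Delta,\qquad \mathcal N(h)\le18\sqrt\ell\,\Delta,\qquad |h|^2\le36q\ell\,\Delta^2.\tag{8}$$
In particular, $\nabla^2F(x)\succ0$.

**Step 4: the third derivative.** For $q\le k\le q+3$, define a symmetric trilinear form on affine maps by
$$\mathcal T_k(w_1,w_2,w_3)=E\,\mu_k[g^{k-3},w_1(g),w_2(g),w_3(g)].$$
We show that its norm with respect to $\mathcal N$ is $O(1)$. Let $\mathcal N(w)\le1$ and put
$$R(g)=\mu_q[g^{q-2},w(g)^2]+\pi_q(w(g)).$$
This is a nonnegative polynomial of degree at most $q$ with mean at most $2$. Set $j=k-q\le3$. Lemma A.1(d), Hölder's inequality and (F3) give
$$|\mathcal T_k(w,w,w)|\le3E\big[\|g\|^jR\big]\le3d^{j/q}\|R\|_{L^{q/(q-j)}}\le3d^{j/q}\|R\|_{L^1}^{1-2j/q}\|R\|_{L^2}^{2j/q}\le6e^{3/4}3^6.$$
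The bound on the norm follows from (F4).

Differentiating $\gamma$ a third time, with $w=Zg$,
$$\begin{aligned}\gamma'''(0)={}&-2\operatorname{tr}Z^3+(q-1)(q-2)\,\mathcal T_q(w,w,w)-3q(q-1)\,\mathcal T_{q+1}(w,w,h)\\&+3q(q+1)\,\mathcal T_{q+2}(w,h,h)-(q+1)(q+2)\,\mathcal T_{q+3}(h,h,h).\end{aligned}$$
By (8), $|D^3F(x)[h,h,h]|=O(q^2\ell^{3/2})\,\Delta^3$. Hence $\kappa F$ satisfies the third-derivative inequality if $c_0$ is large enough.

**Step 5: the parameter and the boundary.** Since $\Phi_{tx}(ty)=\Phi_x(y)$, we have $F(tx)=F(x)-d\log t$. Differentiating gives $\nabla^2F(x)x=-\nabla F(x)$ and $x^T\nabla^2F(x)x=d$. By the Cauchy–Schwarz inequality, $DF(x)[h]^2\le d\,D^2F(x)[h,h]$. So $\kappa F$ has parameter $\kappa d$.

Now return to the original coordinates. By (6), all eigenvalues of $B(x)u$ have modulus less than $1$ when $|u|\le1$. The ellipsoid $\{x+B(x)u:|u|\le1\}$ therefore lies in $K\cap(2x-K)$.

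Let $x\to\bar x\in\partial K$. The sets $K\cap(2x-K)$ remain uniformly bounded because $\overline K$ contains no line. If $a\ne0$ supports $K$ at $\bar x$, they lie in the slabs $\{y:0\le a^Ty\le2a^Tx\}$, whose width tends to zero. Hence $\det B(x)\to0$, and $F(x)\ge-\log\det B(x)\to\infty$. ∎

### A.4 Proof of Theorem 3.7

Write $\Gamma(B)=G(x,B)-F(x)$.

**Lemma A.3.** *Let $0\le\delta\le1/4$, and suppose that every estimate in Algorithm 1 satisfies $(1+\delta)^{-1}\widehat W\preceq W(B)\preceq(1+\delta)\widehat W$. Then the output satisfies*
$$\Gamma(B)\le dq\,e^{-T/(8q\ell)}+11d\ell\delta.$$

*Proof.* *Initial gap.* For any invertible $B$, put $u^2=\operatorname{tr}(B^TH_xB)/n$. By (5) and the arithmetic–geometric mean inequality,
$$G(x,B)-\tfrac12\log\det H_x\ge-\tfrac d2\log(n/d)-d\log u+u^q/q\ge-\tfrac d2\log(n/d)-d.$$
At the initial matrix, $\pi_q\le\pi_2^{q/2}$ and $E|g|^q\le(d+q)^{q/2}$ give $\psi\le1$. There the left side is at most $\frac d2\log(d+q)+1$. So the initial gap is at most $\frac d2\log(n(1+q/d))+d+1\le dq$.

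*Bounding the gap.* For $C\succ0$, convexity and Lemma A.2(b) give
$$G(x,BC)\ge G(x,B)+\operatorname{tr}\big(W(B)(C-I)\big)-\log\det C.\tag{9}$$
Up to an orthogonal factor on the right, every invertible matrix has the form $BC$. Minimizing over $C$ gives $\Gamma(B)\le\operatorname{tr}\chi(W(B))$. Using $|w-1|\le2\chi(w)+1$, we deduce
$$\Gamma(B)\le2\operatorname{tr}\chi(\widehat W)+3d\delta.$$

Let $S$ be the maximum in step 2 of the algorithm. If the $k$-th largest eigenvalue $w$ of $\widehat W$ is at least $1$, then $\chi(w)\le S/k$, because $\chi$ increases on $[1,\infty)$. The same bound holds for the $k$-th smallest eigenvalue if it is at most $1$. Thus $\operatorname{tr}\chi(\widehat W)\le2\ell S$, and $S\ge(\Gamma(B)-3d\delta)/(4\ell)$.

*Progress.* For the chosen projection, $\operatorname{tr}(W(B)P)=(1+\theta)k\bar w$ with $|\theta|\le\delta$. By Lemma A.2(c), the update changes $G$ by at most
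$$\frac kq\big[\log\bar w+(1+\theta)(1-\bar w)\big]\le-\frac kq\big[\chi(\bar w)-\delta|1-\bar w|\big]\le-\frac S{2q}+\frac{d\delta}q.$$
The new gap $\Gamma^+$ therefore satisfies
$$\Gamma^+-11d\ell\delta\le\Big(1-\frac1{8q\ell}\Big)\big(\Gamma-11d\ell\delta\big).$$
Iterating proves the lemma. ∎

**From the ellipsoid to the derivatives.** For $h\in\mathbb R^d$ and symmetric $Z$, put
$$\mathcal G_B(h,Z)=G\big(x+Bh,\ B(I+Z)\big).$$
Consider its value at the origin, its $h$-gradient, and the Schur complement of the $Z$-block in its Hessian. If $B$ minimizes $G$, these equal $F(x)$, $B^T\nabla F(x)$ and $B^T\nabla^2F(x)B$. We apply the same formulas to the output of Algorithm 1 and bound the error.

Suppose $\Gamma(B)\le\eta^2/4$ with $\eta\le1/2$. By polar decomposition, $B=B_*C$ with $B_*$ a minimizer and $C\succ0$. Inequality (9) at $B_*$ gives $\operatorname{tr}\chi(C)\le\eta^2/4$. Since $\chi(w)\ge\min\{1,(w-1)^2\}/4$, we get $\|C-I\|_F\le\eta$. Choose coordinates in which $B_*=I$.

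Apart from explicit log-determinant terms, each partial derivative of $\mathcal G_C$ of order at most two at the origin is $O(q)$ times an expression
$$E\,\mu_k\big[CA_1g,\dots,CA_qg,\ Cu_1,\dots,Cu_{k-q}\big],\qquad q\le k\le q+2,\tag{10}$$
with $\|A_i\|_{\rm op}\le1$ and $|u_i|\le1$.

For $k\ge q$ we have $|\pi_k(y)|\le\|y\|^k$. By (F4), Hölder's inequality, Lemma A.2(a) and (6), the integrand in (10) has $L^1$ norm at most $(2e)^kd=e^{O(q)}$. Differentiating in $C$ produces $k$ terms with the same bound. So (10) is $e^{O(q)}$-Lipschitz in $C$ on $\{\|C-I\|_F\le1/2\}$.

The $Z$-block of the Hessian is at least the identity, and $\nabla^2F(x)\succeq I/(36q\ell)$ by (8). Consequently there is an absolute constant $c_1$ with the following property. If $\eta=\varepsilon e^{-c_1q}$ and the expressions (10) are known to within $\eta$, the formulas give an $\varepsilon$-evaluation. By Lemma A.3, the required gap is reached with
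$$\delta=\frac{\eta^2}{88d\ell},\qquad T=O\big(q\ell\,(q+\log(1/\varepsilon))\big).$$

**Part (a).** Let $L=\binom{d+q+2}{q+2}\le(d+1)^{q+2}$. In one round, evaluate $p(x+j\alpha)$ for $0\le j\le n$ and all $\alpha\in\mathbb N_0^d$ with $\sum_i\alpha_i\le q+2$.

Interpolation in $j$ separates the homogeneous parts of $p(x+\cdot)$ at each $\alpha$. Interpolation in $\alpha$ then determines the parts of degree at most $q+2$. The formal logarithm gives $\mu_2,\dots,\mu_{q+2}$. Every required expectation is now a finite combination of Gaussian moments and is computed exactly in $\operatorname{poly}(n,L)=(nd)^{O(\log d)}$ operations.

**Part (b).** In each iteration, let $\widehat W$ be the average of $U=B^T\nabla^2\Phi(Bg)B$ over $m$ fresh samples. Write $W=W(B)$. The Frobenius norm of $W^{-1/2}UW^{-1/2}\succeq0$ is at most its trace, which is a nonnegative polynomial in $g$ with mean $d$. By (F3),
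$$E\,\big\|W^{-1/2}\widehat WW^{-1/2}-I\big\|_F^2\le9^qd^2/m.$$
An error of at most $\delta/2$ in this norm gives the hypothesis of Lemma A.3. Also by (F3), the integrands in (10) have $L^2$ norm $e^{O(q)}$. Since $e^q$ is polynomial in $nd$, Chebyshev's inequality and a union bound show that $m=\operatorname{poly}(n,d,1/\varepsilon,1/\beta)$ samples suffice for all the estimates.

Each integrand that the algorithm needs is a value of some $\mu_k$ at no more than three distinct vectors $y,v,w$. It is found by interpolating $p(x+t_1y+t_2v+t_3w)$ on $(n+1)^3$ points and taking the formal logarithm. The initialization, each iteration and the final estimates take one round each, for a total of $T+2$. ∎

### A.5 Proof of Corollary 4.1

Let $f$ be the restriction of $\kappa F$ to $X$, with local norm $\|\cdot\|_x$ and dual norm $\|\cdot\|_x^*$. For a linear term $a$, the Newton decrement is $\|a+\nabla f(x)\|_x^*$. We run the short-step method and use the standard estimates of Nesterov (2004, Sections 4.1–4.2). We evaluate $F$ to accuracy $1/(200\sqrt\kappa)$.

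*One iteration.* Suppose the decrement is at most $0.2$. The computed Newton step is within $0.015$ of the exact one in $\|\cdot\|_x$, so its length is $z\le0.215$. After the step, the decrement is at most
$$\frac1{1-z}\Big(0.015+\frac{z^2}{1-z}\Big)\le0.1.$$
Multiplying $a$ by $1\pm1/(20\sqrt\nu)$ then leaves the decrement below $0.2$, because $\|\nabla f(x)\|_x^*\le\sqrt\nu$.

*Initialization.* Let $-a_0$ be the computed gradient at $x_0$, so that the decrement for $a_0$ is at most $1/200$. If $x_0\pm v\in X$, then $|Df(x_0)[v]|\le\nu$ and $\|v\|_{x_0}\le\nu+2\sqrt\nu$. Hence $|a_0|\le2\nu/r$.

The open unit ball of $\|\cdot\|_x$ around $x$ lies in $X$, so $\|a\|_x^*\le2R|a|$ at every $x\in X$. Shrink $a_0$ by the iteration above until its length is at most $1/(50R)$, and then replace it by $c/(100R|c|)$. The decrement is at most $0.1+0.04+0.02<0.2$.

*Termination.* Increase the linear term $tc$ until $t\ge2\nu/(\varepsilon R|c|)$. A point with decrement at most $0.1$ has objective error at most $2\nu/t$, as required. The two phases take $O(\sqrt\nu\log(\nu R/(r\varepsilon)))$ iterations. The stated costs follow from Theorem 3.7, with $\beta$ equal to $0.01$ divided by the number of evaluations of $F$. ∎
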